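# Stabilization under universal schedules of control inputs in nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing feedback with $m$ inputs is applied one input at a time, amplified by $m$, according to an open-loop schedule. For locally Lipschitz control-affine systems whose drift and feedback vanish at the equilibrium, we determine exactly which schedules preserve stability for every system in each of four classes. For local asymptotic stability no hyperbolicity is assumed. The condition is then a decay, backward in time, of the limits of the schedule's imbalance, and it does not force the switching frequency to diverge. For globally Lipschitz systems whose nominal closed loop is $L$-Lipschitz and globally asymptotically stable, round-robin scheduling preserves global asymptotic stability if the frequency grows exponentially at a rate above $2L$. The constant $2$ is optimal. All necessity statements are proved with planar systems.

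## 1. Introduction

Fix an integer $m\ge2$, and let a feedback $u=(u_1,\dots,u_m)$ asymptotically stabilize the origin of
$$\dot x=f(x)+\sum_{k=1}^m g_k(x)u_k,\qquad x\in\mathbb R^d. \tag{1.1}$$
When the inputs share an actuation resource, it may be impossible to use them together. Maheshwari, Srikant and Chatterjee [MSC19] studied the following implementation:

(I) each component of the feedback is multiplied by $m$;

(II) the components take turns in a round-robin fashion, and the inactive ones are set to zero.

They assume that the nominal closed loop is $C^2$ near a hyperbolic equilibrium. For each tolerance $\varepsilon$, they show that a high constant switching frequency keeps solutions starting near the origin in the $\varepsilon$-ball, and that a suitably diverging frequency also makes them converge. The schedule depends on the system and on $\varepsilon$. In their results on the basin of attraction it depends on the initial state, or on a compact set of initial states.

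We ask which schedules are *universal*, in the sense that one schedule works for all systems in a class. The systems are locally Lipschitz, and the drift and the control terms vanish at the origin. The answer depends only on a sequence $(\delta_n)$ that measures how unevenly the inputs share the time window $[n,n+1]$. A *history* of the schedule is a limit of the reversed sequences $(\delta_{n-1},\delta_{n-2},\dots)$ along times tending to infinity. We prove the following classification.

| Nominal closed loop | Necessary and sufficient condition for universality |
|---|---|
| locally exponentially stable | $\delta_n\to0$ in the Cesàro mean |
| locally asymptotically stable, $C^1$ near the origin | every history decays exponentially |
| locally asymptotically stable | every history decays faster than all exponentials |
| globally asymptotically stable, with globally Lipschitz drift and control terms | $\delta_n$ decays faster than all exponentials |

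The second and third rows form the main theorem. They remove hyperbolicity from the asymptotic stability theorem of [MSC19], free the schedule from the system and the tolerance, and replace divergence of the frequency by the weakest possible condition.

The closest earlier results are the following.

- Classical averaging gives exponential stability at a high constant frequency in the hyperbolic case [Kha02, Chapter 10]. Explicit thresholds for linear systems appear in [PRS08, MC26]. Without hyperbolicity, averaging gives practical stability [TPA99].
- Strauss and Yorke [SY69a, SY69b] asked which perturbations are harmless for a whole class of systems. Their *diminishing* perturbations correspond here to $\delta_n\to0$. Sufficiency of that condition for local asymptotic stability follows from this theory or from Artstein's limiting equations [Art78], and we do not claim it as new. Limiting systems for switched dynamics are developed in [MG17].
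- Bacciotti and Mazzi [BM10] stabilize families of vector fields that have an asymptotically stable convex combination. Their switching rule may depend on the initial state.
- Decaying inputs can destroy global convergence [SK03, TH04], whereas errors that decay at a sufficiently high exponential rate can be shadowed [BH96].

Our local conditions are strictly weaker than $\delta_n\to0$, and they are necessary. To our knowledge these characterizations, and the optimality of the global exponent $2L$, are new. Necessity always refers to a class: a particular system may tolerate more schedules.

The results are stated in §2 and illustrated in §3. Open questions are collected in §4. Appendix A develops the tools, and Appendix B contains the proofs.

### Notations

We write $[m]=\{1,\dots,m\}$, $s_+=\max\{s,0\}$, and $|\cdot|$ for the Euclidean norm. The closed ball of radius $\rho$ about $0$ is $B_\rho$. The norm $\|w\|_{C^N}$ is the largest supremum norm of the derivatives of $w$ of order at most $N$. The letter $C$ denotes constants that may change from line to line.

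## 2. Main Results

### 2.1. Stability Definitions

Solutions are understood in the sense of Carathéodory.

**Definition 2.1.** The equilibrium $0$ of a time-varying system on $t\ge0$ is

- *stable* if for every $\varepsilon>0$ there is $\rho>0$ such that $|y(0)|\le\rho$ implies $|y(t)|\le\varepsilon$ for all $t\ge0$;
- *uniformly asymptotically stable* if the same holds from every initial time $s\ge0$ with $\rho$ independent of $s$, and, for some $\rho_0>0$, $y(s+t)\to0$ as $t\to\infty$ uniformly in $s\ge0$ and $|y(s)|\le\rho_0$;
- *exponentially stable with rate $\lambda>0$* if $|y(t)|\le Ce^{-\lambda t}|y(0)|$ for all $t\ge0$ and all small $y(0)$;
- *uniformly globally asymptotically stable* if $|y(t)|\le\Gamma(|y(s)|,t-s)$ for all solutions and all $t\ge s\ge0$, for some function $\Gamma$ of class $\mathcal{KL}$.

The schedule is fixed in these definitions. In those of [MSC19] it may change with $\varepsilon$.

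### 2.2. Premise

Put $h_k(x)=g_k(x)u_k(x)$. The *nominal* closed loop is
$$\dot x=F(x):=f(x)+\sum_{k=1}^m h_k(x), \tag{2.1}$$
and $\varphi_t$ denotes its flow. By a *system* we mean data $(f,g_k,u_k)$, in any dimension, such that

- **(P-i)** $f$ and all $h_k$ are locally Lipschitz;
- **(P-ii)** $f(0)=0$ and $h_k(0)=0$ for all $k$;
- **(P-iii)** the origin is locally asymptotically stable for (2.1), with basin of attraction $\Omega$.

A system is *smooth* if $f$ and all $g_k,u_k$ are $C^\infty$.

A *schedule* is a measurable map $\sigma:[0,\infty)\to[m]$. With $a_k(t)=m\mathbf 1_{\{\sigma(t)=k\}}-1$, the scheduled closed loop is
$$\dot y=f(y)+m\,h_{\sigma(t)}(y)=F(y)+\sum_{k=1}^m a_k(t)h_k(y). \tag{2.2}$$
For integers $n\ge0$, the *imbalance* of $\sigma$ is
$$\delta_{k,n}=\max_{0\le s\le1}\Big|\int_n^{n+s}a_k(t)\,dt\Big|,\qquad \delta_n=\max_k\delta_{k,n}\in[0,m].$$

A *sweep* consists of $m$ consecutive slots of equal length, one for each input, in any order. If each window $[n,n+1)$ consists of $\nu_n$ sweeps of equal length, we call $\sigma$ *round robin with frequencies* $(\nu_n)$. In that case
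$$\delta_n=\frac{m-1}{m\,\nu_n}. \tag{2.3}$$
Sweeps with a constant slot length $\tau$ give $\delta_n\le2m\tau$, whether or not they are aligned with the windows.

**Definition 2.2.** A *history* of $\sigma$ is a sequence $(\omega_i)_{i\ge1}$ such that, for some integers $n_j\to\infty$,
$$\omega_i=\lim_{j\to\infty}\delta_{n_j-i}\qquad\text{for every }i\ge1.$$

We use four conditions on a schedule.

- **(S-i)** $N^{-1}\sum_{n<N}\delta_n\to0$.
- **(S-ii)** For each history there is $\Lambda>1$ with $\sum_i\Lambda^i\omega_i<\infty$.
- **(S-iii)** For each history and every $\Lambda>1$, $\sum_i\Lambda^i\omega_i<\infty$.
- **(S-iv)** For every $\Lambda>1$, $\sum_n\Lambda^n\delta_n<\infty$.

If $\delta_n\to0$, the only history is zero, so (S-i), (S-ii) and (S-iii) hold.

### 2.3. Main Results

#### 2.3.1. Uniform asymptotic stability without hyperbolicity

The following theorem is proved in Appendix B.1.

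**Theorem 2.3.** *For a schedule $\sigma$, the following are equivalent:*

1. *$\sigma$ satisfies* (S-ii)*;*
2. *the origin of* (2.2) *is uniformly asymptotically stable for every system whose nominal field $F$ is $C^1$ near $0$;*
3. *the origin of* (2.2) *is stable for every smooth planar system.*

*The following are also equivalent:*

4. *$\sigma$ satisfies* (S-iii)*;*
5. *the origin of* (2.2) *is uniformly asymptotically stable for every system;*
6. *the origin of* (2.2) *is stable for every planar system.*

*Moreover, for each system and each compact $K\subset\Omega$ there is $\bar\delta>0$ with the following property. Suppose that $\sup_n\delta_n\le\bar\delta$ and that $\sigma$ satisfies* (S-iii)*, or* (S-ii) *if $F$ is $C^1$ near $0$. Then the solutions of* (2.2) *with $y(0)\in K$ converge to $0$ uniformly.*

The local assertions need no smallness of $\delta_n$, even for large $n$. Section 3.1 gives a schedule satisfying (S-iii) whose frequency returns to $1$ infinitely often.

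**Remark 2.4.** The last step of the sufficiency proof also confines solutions starting near $0$ to any prescribed ball, assuming only that $\sup_n\delta_n$ is small. It thus recovers the constant-frequency theorem of [MSC19] without hyperbolicity. This consequence is practical stability, as in [TPA99]. Stability under one fixed periodic schedule can fail, as §3.2 shows.

#### 2.3.2. Exponential stability

For the equilibria considered in [MSC19], a weaker condition is exact. The proof is in Appendix B.2.

**Theorem 2.5.** *Suppose that $\sigma$ satisfies* (S-i)*. If the origin of* (2.1) *is exponentially stable with rate $\lambda$, then the origin of* (2.2) *is exponentially stable with every rate $\lambda'\in(0,\lambda)$. Conversely, if* (S-i) *fails, there is a planar linear system with a Hurwitz nominal closed loop for which* (2.2) *is unstable.*

The first assertion is a standard averaging estimate. It does not claim uniformity in the initial time.

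#### 2.3.3. Global stability

The next theorem, proved in Appendix B.3, concerns one schedule that serves all initial states.

**Theorem 2.6.** *For $L>0$, let $\mathcal G_L$ be the class of systems such that $f$ and all $h_k$ are globally Lipschitz, $F$ is $L$-Lipschitz, and $\Omega=\mathbb R^d$.*

1. *Suppose that $\sum_ne^{2Ln}\delta_n<\infty$. Take a system in $\mathcal G_L$ and $\Gamma\in\mathcal{KL}$ with $|\varphi_t(x)|\le\Gamma(|x|,t)$ for $t\ge0$. Then there is $C$ such that every solution of* (2.2) *satisfies*
$$|y(t)|\le\Gamma\big(C|y(s)|,\,t-s\big),\qquad t\ge s\ge0.$$
*This applies to round robin whenever $\liminf_n n^{-1}\log\nu_n>2L$.*
2. *For every round-robin schedule with $\liminf_n n^{-1}\log\nu_n<2L$, there is a smooth planar system in $\mathcal G_L$, with a hyperbolic nominal equilibrium, for which* (2.2) *has an unbounded solution.*
3. *A schedule gives uniform global asymptotic stability for all systems in $\bigcup_L\mathcal G_L$ if and only if it satisfies* (S-iv)*.*

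**Remark 2.7.** Part 1 uses the shadowing idea of [BH96], and it retains the nominal decay estimate. The systems in part 2 meet all hypotheses of [MSC19]. Hence a diverging frequency alone does not preserve the whole basin of attraction, even in that setting.

#### 2.3.4. Random scheduling

Randomization is proposed as a further topic in [MSC19]. Theorem 2.3 decides when independent random choices produce a universal schedule; see Appendix B.4.

**Corollary 2.8.** *Let $(\nu_n)$ be a non-decreasing sequence of positive integers. Divide $[n,n+1)$ into $\nu_n$ equal slots, and assign an independent, uniformly distributed input to each slot. If $\nu_n/\log n\to\infty$, then* (S-iii) *holds almost surely. Otherwise* (S-ii) *fails almost surely, so almost every realization destabilizes some smooth planar system, which may depend on the realization.*

The sufficient condition parallels the familiar step-size condition of stochastic approximation [Ben99].

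## 3. Illustrative Examples

### 3.1. Rising and falling frequencies

Build $(\nu_n)$ by concatenating one block for each $N=1,2,\dots$, and use (2.3).

- With blocks $(1,2,\dots,N)$, every history has finite support. This schedule satisfies (S-iii), so it stabilizes every system locally.
- With blocks $(2^N,\dots,4,2,1)$, every history is $O(2^{-i})$, and one history is a positive multiple of $2^{-i}$. This schedule stabilizes every system with $C^1$ nominal field, but destabilizes some Lipschitz system.
- With blocks $(N,\dots,2,1)$, condition (S-i) holds, but one history is a positive multiple of $1/i$. This schedule preserves exponential stability, but destabilizes some smooth system.

The first and third schedules use the same frequencies in every block. Only their order differs.

### 3.2. Failure of every constant frequency

In the plane, take
$$F(x)=-(0,x_2)-|x|^2x,\qquad g_1=(1,1),\qquad u_1=x_1+x_2,$$
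with $u_k=0$ for $k\ge2$ and $f=F-g_1u_1$. The nominal origin is globally asymptotically stable because $\langle x,F(x)\rangle\le-|x|^4$.

Under periodic round robin with any slot length $\tau>0$, the primitive of $a_1$ is bounded and $\inf_n\delta_{1,n}>0$. Estimate (B.2) below, with $\varepsilon=0$, shows that the linearization of (2.2) has an exponentially growing solution. A Floquet multiplier therefore lies outside the unit circle, and the origin is unstable for every $\tau$.

## 4. Concluding remarks and future research directions

We have characterized the universal schedules for four classes of systems and found the critical exponential growth rate of the frequency for global stability. The smooth local counterexamples are flat at the origin, so the exact condition for real-analytic systems remains open. So does the critical case $\liminf n^{-1}\log\nu_n=2L$ when the series in Theorem 2.6 diverges.

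## Appendix A. Essential Ingredients

### A.1. Comparison with the nominal flow

**Lemma A.1.** *Let $f$ and all $h_k$ be globally Lipschitz and vanish at $0$. There are constants $M,M_N\ge1$, independent of the schedule, such that solutions of* (2.2) *satisfy $|y(t)|\le M|y(s)|$ for $0\le t-s\le1$, and*
$$|y(t)-\varphi_{t-n}(y(n))|\le M_N(\delta_n+\dots+\delta_{n+N-1})\,|y(n)| \tag{A.1}$$
*for integers $n\ge0$, $N\ge1$ and $t\in[n,n+N]$.*

*Proof.* The first bound is Grönwall's inequality. On $[n,n+1]$ the function $h_k\circ y$ is Lipschitz, and both it and its derivative are bounded by $C|y(n)|$. The primitive $\int_n^ta_k$ is bounded by $\delta_n$. Integration by parts gives
$$\Big|\int_n^ta_k(s)h_k(y(s))\,ds\Big|\le C\delta_n|y(n)|.$$
Grönwall's inequality now proves (A.1) for $N=1$. For general $N$, add the errors of the successive windows, using the Lipschitz bound for $\varphi_t$ on $0\le t\le N$. ∎

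### A.2. Bounded backward sequences

**Lemma A.2.** *Let $F$ be globally Lipschitz and satisfy* (P-iii)*. Let $Q\subset\Omega$ be compact and put $\Phi=\varphi_1$. Suppose that $\Phi$ is $\Lambda$-Lipschitz, in some norm $|\cdot|_*$, on a neighborhood $U$ of $0$, where $\Lambda>1$. Let $\omega_i\ge0$ satisfy $\sum_i\Lambda^i\omega_i<\infty$. If $z_0,z_1,\ldots\in Q$ and*
$$|z_{i-1}-\Phi(z_i)|\le C\omega_i|z_i|\qquad(i\ge1), \tag{A.2}$$
*then $z_0=0$.*

*Proof.* We use the identity
$$z_i-\Phi^N(z_{i+N})=\sum_{l=1}^N\Big[\Phi^{l-1}(z_{i+l-1})-\Phi^{l-1}\big(\Phi(z_{i+l})\big)\Big]. \tag{A.3}$$
For fixed $N$, its right side tends to zero as $i\to\infty$. Thus $\limsup_i|z_i|\le\sup_Q|\Phi^N|$. Compact subsets of $\Omega$ are attracted uniformly, so $z_i\to0$.

By stability, there is $I$ such that the forward $\Phi$-orbit of $z_i$ lies in $U$ for every $i\ge I$. Estimate (A.3) in the norm $|\cdot|_*$ and let $N\to\infty$. This gives
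$$|z_i|_*\le C'\sum_{l\ge1}\Lambda^{l-1}\omega_{i+l}|z_{i+l}|_*\qquad(i\ge I).$$
Increase $I$ until $C'\sum_{l>I}\Lambda^l\omega_l\le1/2$. The finite number $\sup_{i\ge I}|z_i|_*$ is then at most half of itself, so $z_I=0$. Finally, (A.2) gives $z_{I-1}=\dots=z_0=0$. ∎

### A.3. Detecting an imbalance

**Lemma A.3.** *For each $N\ge1$ there is $c_N>0$, depending only on $N$ and $m$, with the following property. If $a:[0,1]\to[-m,m]$ is measurable and $\delta=\max_s|\int_0^sa|>0$, then some $w\in C_c^\infty((0,1))$ satisfies*
$$\|w\|_{C^N}\le1,\qquad\int_0^1aw\le-c_N\delta^{N+1}.$$

*Proof.* Let $s$ attain the maximum, and put $\ell=\delta/(4m)\le s/4$. Choose a smooth $w_0$ with values in $[0,1]$, compactly supported in $(0,s)$, equal to $1$ on $[\ell,s-\ell]$, and with $\|w_0\|_{C^N}\le C_N\ell^{-N}$. Then $|\int aw_0|\ge\delta-2m\ell=\delta/2$. Normalize $w_0$ and choose its sign. ∎

### A.4. Planar barriers and gates

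Our nonlinear counterexamples have a channel along which solutions move outward. Gates expel all nominal solutions from the channel, while the imbalance of the schedule lets selected solutions of (2.2) pass.

For $x\ne0$, put $r=\log|x|$ and $\alpha=\arg x$. Let $\theta\in[-\pi,\pi]$ be the image of $\alpha$ under a fixed smooth orientation-preserving diffeomorphism of the circle. We describe a vector field $F$ by its components $\dot r=P(r,\theta)$ and $\dot\theta=G(r,\theta)$. For such a field, and for a scalar function $u$, the chain rule gives
$$|D_x^jF|\le C_je^{(1-j)r}|(P,G)|_j,\qquad |D_x^ju|\le C_je^{-jr}|u|_j. \tag{A.4}$$
Here $|\cdot|_j$ is the largest modulus of the $(r,\theta)$-derivatives of order at most $j$ at the point considered.

For a constant $Z>0$, consider the sign conditions
$$\begin{cases}P>0,&|\theta|\le1,\\ G>0\ \text{ and }\ |P|\le ZG,&1\le|\theta|\le2,\\ P<0,&|\theta|\ge2.\end{cases} \tag{A.5}$$
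They are preserved by positive multiples and convex combinations. The *channel* is the sector $|\theta|\le1$. An interval $[r_1,r_2]$ is a *barrier* if no nominal orbit segment contained in the channel joins $r=r_1$ to $r=r_2$.

**Lemma A.4.** *Let $F$ be a locally Lipschitz planar field that vanishes exactly at $0$. Suppose that $G(r,\pi)=0$ for all $r$, and that* (A.5) *holds for $r\ge r_*$, where $r_*\ge-\infty$.*

1. *If $r_*=-\infty$ and there are barriers with $r_2\to-\infty$, the origin is locally asymptotically stable.*
2. *If the origin is stable and there are barriers with $r_1\to+\infty$, it is globally asymptotically stable.*

*Proof.* Let $[r_1,r_2]$ be a barrier with $r_1-Z>r_*$. Consider an orbit segment that starts at the level $r_1-Z$ and does not go below it. The ray $\theta=\pi$ is invariant, and the rays $\theta=\pm1,\pm2$ can be crossed only with increasing $\theta$. The segment therefore visits the five resulting sectors in order, each at most once.

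In the sectors $|\theta|\ge2$, $r$ decreases. In each sector $1\le|\theta|\le2$, it gains at most $Z$. So the segment enters the channel, if at all, at a level at most $r_1$, and it stays below $r_2$ there. Consequently every orbit starting in $\{r\le r_1-Z\}$ remains in $\{r\le r_2+Z\}$. This gives stability in case 1, and boundedness of all forward orbits in case 2.

A periodic orbit would surround the only equilibrium and meet the invariant ray, which is impossible. By the Poincaré–Bendixson theorem, a nonempty compact planar limit set without equilibria is a periodic orbit [Tes12, Chapter 7]. Hence every bounded forward orbit accumulates at $0$, and by stability it converges to $0$. ∎

Fix smooth functions $c,\chi,\psi$ on the circle, with $|c|\le1$ and $0\le\chi,\psi\le1$, such that

- $c=1$ for $|\theta|\le1$, and $c=-1$ for $|\theta|\ge2$;
- $\chi=1$ for $|\theta|\le\frac12$, and $\chi=0$ for $|\theta|\ge1$;
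- $\psi=1$ for $\frac12\le|\theta|\le2$, and $\psi=0$ for $|\theta|\le\frac14$ and for $|\theta|\ge3$.

Fix also a non-negative $\varpi\in C_c^\infty((0,1))$ with integral $1$. The *model field* with smooth coefficients $v>0$, $p$, $\beta$ is
$$(P,G)=v(r)\Big(c(\theta),\ \psi(\theta)+\chi(\theta)\big(p(r)\theta+\beta(r)\big)\Big). \tag{A.6}$$
It satisfies (A.5) with $Z=1$, and $G(r,\pi)=0$.

Given a planar field $F$, an index $k$ and a smooth function $q(r)$, set
$$g_j(x)=(-x_2,x_1)\ \ (j\in[m]),\qquad u_k=\chi(\theta)q(r)\frac{d\alpha}{d\theta},\qquad u_j=0\ \ (j\ne k),$$
and $f=F-g_ku_k$. The nominal field is then $F$, and (2.2) becomes
$$\dot r=P,\qquad\dot\theta=G+a_k(t)\chi(\theta)q(r). \tag{A.7}$$

A *gate of width* $b\in(0,\frac18]$ consists of three consecutive $r$-intervals $J_1,J_2,J_3$, in increasing order, on which $F$ has the form (A.6) and

- on $J_1$, which has length $1$, $p=0$, $\beta\ge0$ and $\int_{J_1}\beta=b$;
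- on $J_2$, $\beta=q=0$, $p\ge0$ and $\int_{J_2}p=\log(1/b)$;
- on $J_3$, which has length $1$, $p=\beta=q=0$.

**Lemma A.5.**

1. *A nominal orbit entering a gate with $\theta\in[-b/2,1]$ cannot cross it within the channel.*
2. *Let a solution of* (A.7) *enter a gate with $\theta_0\in[-\frac18,0]$. Let $r(t)$ solve $\dot r=v(r)$ from the entry point and time, and let $I$ be the time interval during which $r(t)\in J_1$. Suppose that*
$$\int_I|a_k(t)q(r(t))|\,dt\le\tfrac18,\qquad D:=\int_Ia_k(t)q(r(t))\,dt\le-b.$$
*Then the solution crosses the gate within the channel and leaves with $\theta\in[-1,0]$. If $\theta_0=0$ and $D=-b$, it leaves with $\theta=0$.*

*Proof.* Suppose that a nominal orbit stays in the channel. Then $d\theta/dr=\psi+\chi(p\theta+\beta)$. On $J_1$ the angle is non-decreasing, with slope at least $\beta$ while $|\theta|\le\frac12$. It ends at least at $b/2$. On $J_2$ it is non-decreasing, with slope at least $p\theta$ while $\theta\le\frac12$. It ends at least at $\frac12$. On $J_3$ its slope is $1$, so it exceeds $1$. This contradiction proves part 1.

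For part 2, the function $\theta_0+\int(v\beta+a_kq)\,dt$ stays in $[-\frac14,\frac14]$ on $I$. There $\psi=0$ and $\chi=c=1$, so this function is the angle of the solution. Its final value is $\theta_0+b+D\in[-\frac14,0]$. Wherever $\beta=q=0$, the value $\theta=0$ is invariant and $\dot\theta>0$ at $\theta=-1$. Thus $[-1,0]$ is forward invariant on $J_2\cup J_3$. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 2.3

The implications 2 ⇒ 3 and 5 ⇒ 6 are immediate. Steps I and II prove sufficiency and the final assertion. Steps III to V prove necessity.

**Step-I: solutions that remain in a compact set become small.** Assume (S-iii), or assume (S-ii) and that $F$ is $C^1$ near $0$. Choose $B_\rho\subset\Omega$ and put $K'=K\cup B_\rho$, with $K=\{0\}$ for the local assertions. The nominal forward orbit of $K'$ is compact in $\Omega$. Let $Q\subset\Omega$ be a compact neighborhood of it.

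Multiply $f$ and the $h_k$ by a smooth compactly supported function equal to $1$ on an open ball containing the forward orbit of $Q$. Lemma A.1 applies to the modified system. The solutions in Step-II will remain in $Q$, so they also solve the original one.

*Claim. For each $\varepsilon>0$ there is $N$ such that, for every solution and every integer $n\ge N$, the inclusions $y(n-N),\dots,y(n)\in Q$ imply $|y(n)|\le\varepsilon$.*

We argue by compactness, as in the method of limiting equations [Art78]. If the claim fails, there are solutions $y_j$ and integers $n_j\ge j$ with $y_j(n_j-i)\in Q$ for $0\le i\le j$ and $|y_j(n_j)|>\varepsilon$. Along a diagonal subsequence,
$$y_j(n_j-i)\to z_i,\qquad\delta_{n_j-i}\to\omega_i.$$
Then $\omega$ is a history, $|z_0|\ge\varepsilon$, and (A.1) gives (A.2).

Under (S-iii), apply Lemma A.2 with any Lipschitz constant $\Lambda>1$ of $\Phi$. Under (S-ii), take the $\Lambda>1$ belonging to $\omega$. Since the nominal origin is stable, $D\Phi(0)=e^{DF(0)}$ has spectral radius at most $1$. Its operator norm is therefore less than $\Lambda$ in a suitable norm, and $\Phi$ is $\Lambda$-Lipschitz on a small ball for that norm. In both cases Lemma A.2 gives $z_0=0$, a contradiction.

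**Step-II: stability and attraction.** Let $\varepsilon\le\rho$, and take $N$ from the claim for $\varepsilon/M$. If $|y(s)|\le\varepsilon M^{-N-1}$, then $|y|\le\varepsilon$ on $[s,\lceil s\rceil+N]$. Suppose that $|y|\le\varepsilon$ on $[s,n]$ for an integer $n\ge\lceil s\rceil+N$. The claim gives $|y(n)|\le\varepsilon/M$, so the bound extends to $[s,n+1]$. This proves stability uniformly in $s$. The solutions obtained for $\varepsilon=\rho$ remain in $Q$, and the claim gives their uniform convergence. Thus 1 ⇒ 2 and 4 ⇒ 5.

Next choose an integer $N_0\ge1$ with $\varphi_{N_0}(K')\subset B_{\rho/2}$. By (A.1) there is $\bar\delta>0$, independent of $\sigma$, for which $\sup_n\delta_n\le\bar\delta$ has the following effect: each solution with $y(n)\in K'$ remains in $Q$ on $[n,n+N_0]$ and ends in $B_\rho\subset K'$. Solutions starting in $K$ therefore remain in $Q$, and the claim gives uniform convergence. For $K=\{0\}$, the set $Q$ can be chosen arbitrarily small by decreasing $\rho$, which justifies Remark 2.4.

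**Step-III: a limit signal.** If (S-iii) fails, some history satisfies
$$\gamma:=\liminf_{i\to\infty}\,i^{-1}\log(1/\omega_i)\in[0,\infty).$$
We call this the *Lipschitz case*. If (S-ii) fails, we can choose a history with $\gamma=0$; this is the *smooth case*.

Let $(n_j)$ define the history, and extend each $a_k$ by zero to negative times. After passing to a subsequence, $a_k(n_j+\cdot)$ converges weak-$*$ in $L^\infty(\mathbb R)$ to some $a_k^*$ with $|a_k^*|\le m$. The primitives are equi-Lipschitz, so they converge uniformly on compact intervals. Hence there are one index $k$ and an infinite set $\mathcal I$ of positive integers such that
$$\max_{0\le s\le1}\Big|\int_{-i}^{-i+s}a_k^*\Big|=e^{-(\gamma+o(1))i}\qquad(i\in\mathcal I,\ i\to\infty).$$

**Step-IV: construction of the system.** We use (A.6) and (A.7) with $\theta=\alpha$. For $r\ge0$, set $v=v_0=1$ and $p=\beta=q=0$. For $l\ge1$, divide the block $[-6l,-6l+6]$ into six unit intervals. In increasing order of $r$, call them
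$$E_1,\ E_2,\ J_1,\ J_2,\ J_3,\ W.$$
Let $r_l=-6l+2$ be the left end of $J_1$. On the first five intervals and the lower half of $W$, let $v$ be a constant $v_l\in(0,v_{l-1}]$. On the upper half of $W$, interpolate from $v_l$ to $v_{l-1}$ by a fixed monotone smooth step that is constant near its endpoints. The travel time in the channel from level $r$ to level $0$ is
$$\Theta(r)=\int_r^0\frac{dr'}{v(r')}.$$

We construct the blocks inductively, together with times $T_l$, starting from $T_0=0$. At stage $l$, put $N=l$ in the smooth case and $N=1$ in the Lipschitz case. The difference $\Theta(r_l)-\Theta(-6l+6)$ is continuous in $v_l$ and lies between $3.5/v_l$ and $4/v_l$. For every large $i\in\mathcal I$ we can therefore choose $v_l$ with
$$\Theta(r_l)=i,\qquad 3/i\le v_l\le5/i.$$
Apply Lemma A.3 to $a_k^*(-i+\cdot)$ to obtain $w$. Define, on this block,
$$q(r)=\frac{v_l^{N+1}}{8m}\,w\Big(\frac{r-r_l}{v_l}\Big),\qquad -2b_l=\frac{v_l^{N+1}}{8m}\int_0^1a_k^*(-i+s)\,w(s)\,ds. \tag{B.1}$$
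Then $q$ is supported in $J_1$ and $0<b_l\le\frac1{16}$. With $l$ fixed and $i\to\infty$,
$$\log(1/b_l)\le(N+1)(\gamma+o(1))\,i.$$
Using translates of $\varpi$, put $p=-\log(1/b_l)\varpi$ on $E_2$, $\beta=b_l\varpi$ on $J_1$, and $p=\log(1/b_l)\varpi$ on $J_2$. Elsewhere on the block, $p$ and $\beta$ vanish. Thus $J_1,J_2,J_3$ form a gate of width $b_l$.

The number $\varepsilon_l=v_l(1+\log(1/b_l))$ is at most $5(N+1)\gamma+o(1)$. Fix $i$ so large that
$$v_l\le e^{-l^2},\qquad\frac1{2v_l}\ge T_{l-1},$$
and that $\varepsilon_l\le e^{-l^2}$ in the smooth case, or $\varepsilon_l\le10\gamma+1$ in the Lipschitz case.

Finally, choose $T_l\ge\Theta(-6l)$ among the $n_j$. By weak-$*$ convergence, we can take it so large that the following holds for every block $l'\le l$: replacing $a_k^*$ by $a_k(T_l+\cdot)$ in the expression (B.1) for $-2b_{l'}$ gives a number at most $-b_{l'}$. This completes stage $l$.

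**Step-V: verification.** *Regularity.* In the smooth case, fix $j$. On block $l\ge j$, the $C^j$ norms of $v$, $vp$, $v\beta$ and $q$ are at most $C_je^{-(l-1)^2}$, while $e^{-r}\le e^{6l}$. By (A.4), $F$, $u_k$ and all their derivatives tend to zero at the origin. They therefore extend smoothly, with value zero there. In the Lipschitz case, the $C^1$ norms of $v$, $vp$ and $v\beta$ are bounded uniformly in $l$, and that of $q$ is at most $e^{-l^2}$. So $F$ and $u_k$ extend to locally Lipschitz maps vanishing at $0$.

*Nominal stability.* An orbit that crosses $E_1$ within the channel ends with $\theta\ge-\frac12$. On $E_2$, the value $\theta=0$ is invariant, and $d\theta/dr\ge p\theta\ge0$ for $\theta\in[-\frac12,0]$. If the orbit remains in the channel, it thus reaches the gate with $\theta\ge-b_l/2$. By Lemma A.5, the first five intervals of each block form a barrier. Lemma A.4 gives (P-iii).

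*Instability under $\sigma$.* Start (A.7) at time $0$ with $\theta=0$ and $\Theta(r(0))=T_l$. Since $T_l\ge\Theta(-6l)$ and $1/(2v_{l+1})\ge T_l$, this point lies in the interval $W$ of block $l+1$. While the solution is in the channel, $\Theta(r(t))=T_l-t$.

Outside the intervals $J_1$ we have $\beta=q=0$, so $\theta\in[-1,0]$ is preserved. The estimate just proved for $E_1\cup E_2$ shows that a solution entering block $l'\le l$ with $\theta\in[-1,0]$ reaches its gate with $\theta\in[-b_{l'}/2,0]$. There $\int|a_kq|\,dt\le\frac18$, and $D\le-b_{l'}$ by the choice of $T_l$. By Lemma A.5, the solution passes the gates $l,l-1,\dots,1$ in turn. Hence
$$|y(0)|\le e^{-6l},\qquad|y(T_l)|=1.$$
Since $l$ is arbitrary, the origin is unstable. This proves 3 ⇒ 1 and 6 ⇒ 4. ∎

### B.2. Proof of Theorem 2.5

**Step-I: sufficiency.** Suppose that $|\varphi_t(x)|\le C_0e^{-\lambda t}|x|$ for $x\in B_\rho$, with $C_0\ge1$. Cut off the fields outside $B_{2C_0\rho}$. Fix $\lambda'<\lambda''<\lambda$ and an integer $N\ge1$ with $C_0e^{-\lambda N}\le e^{-\lambda''N}$. Put $A=M_Ne^{\lambda''N}$. For $y(n)\in B_\rho$, (A.1) gives
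$$|y(n+N)|\le\exp\Big(-\lambda''N+A\sum_{i=n}^{n+N-1}\delta_i\Big)|y(n)|.$$
By (S-i), the product of these factors over $[0,jN]$ is at most $Ce^{-\lambda'jN}$. For small $y(0)$, induction keeps $y(jN)$ in $B_\rho$, and Lemma A.1 yields $|y(t)|\le C'e^{-\lambda't}|y(0)|$. Decreasing the bound on $y(0)$ ensures that the cutoff is never reached.

**Step-II: necessity.** Let $F(x)=-\varepsilon x-(0,x_2)$, $g_k=(1,1)$ and $u_k=\varsigma(x_1+x_2)$, where $\varsigma=\pm1$. Set the other inputs to zero and put $f=F-g_ku_k$. In the coordinates $y=e^z(\cosh\xi,\sinh\xi)$, equation (2.2) reads
$$\dot z=-\varepsilon+\varsigma a_k+\sinh^2\xi,\qquad\dot\xi=\varsigma a_k-\sinh\xi\cosh\xi.$$
Take $\xi(0)=0$. Then $|\sinh\xi\cosh\xi|\le m$ at all times, so $|\xi|\le m$ and $|\dot\xi|\le2m$.

Let $X_n=\max_{[n,n+1]}|\xi|$. Integrating the second equation gives $\delta_{k,n}\le CX_n$. Also $|\xi|\ge X_n/2$ on a subinterval of length $X_n/(4m)$, so $\int_n^{n+1}\xi^2\ge X_n^3/(16m)$. For some $A_1>0$ depending only on $m$, it follows that
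$$z(N)-z(0)\ge-\varepsilon N+\varsigma\int_0^Na_k+A_1\sum_{n<N}\delta_{k,n}^3. \tag{B.2}$$

If (S-i) fails, Jensen's inequality and the pigeonhole principle give $k$, $\varsigma$ and $A_2>0$ such that
$$\sum_{n<N}\delta_{k,n}^3\ge A_2N\qquad\text{and}\qquad\varsigma\int_0^Na_k\ge0$$
for infinitely many $N$. For $0<\varepsilon<A_1A_2$, the nominal matrix is Hurwitz, and the linear system (2.2) has an unbounded solution. ∎

### B.3. Proof of Theorem 2.6

**Step-I: sufficiency.** Fix $s\ge0$. For $n\ge\lceil s\rceil$, (A.1) gives $|y(n+1)|\le(e^L+M_1\delta_n)|y(n)|$. Since $\sum\delta_n<\infty$, we get $|y(n)|\le Ce^{Ln}|y(s)|$.

Put $z(t)=\varphi_{s-t}(y(t))$. The map $\varphi_{s-t}$ is $e^{L(t-s)}$-Lipschitz. For $n\ge\lceil s\rceil$ and $t\in[n,n+1]$, therefore,
$$|z(t)-z(n)|\le e^{L(t-s)}\,|y(t)-\varphi_{t-n}(y(n))|\le Ce^{2Ln}\delta_n|y(s)|.$$
On $[s,\lceil s\rceil]$ we have $|z|\le C|y(s)|$. Summing over $n$ extends this bound to all $t\ge s$, with $C$ independent of $s$. Since $y(t)=\varphi_{t-s}(z(t))$, part 1 follows, and so does sufficiency in part 3.

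**Step-II: reduction of necessity.** Steps III and IV construct a system with the properties in part 2 under the following hypothesis.

> $(*)$ There are $\gamma\in(0,2L)$, an index $k$, and infinitely many $n$ for which some $w_n\in C_c^\infty((0,1))$ satisfies $\|w_n\|_{C^1}\le1$ and $\int_0^1a_k(n+s)w_n(s)\,ds\le-e^{-\gamma n}$.

For the schedule in part 2, let $\tau=1/(m\nu_n)$, and let $n+s_j$ be the starting times of the $\nu_n$ slots of input $1$ in $[n,n+1)$. Take
$$w_n(s)=-\frac{\tau}{\|\varpi\|_{C^1}}\sum_j\varpi\Big(\frac{s-s_j}{\tau}\Big).$$
For $k=1$, the integral in $(*)$ equals $-(m-1)/(m^2\nu_n\|\varpi\|_{C^1})$. So $(*)$ holds with any $\gamma$ strictly between $\liminf n^{-1}\log\nu_n$ and $2L$.

If (S-iv) fails, then $\delta_{k,n}\ge e^{-\gamma'n}$ for some $k$, some $\gamma'>0$ and infinitely many $n$. Lemma A.3 gives $(*)$ with $\gamma=2\gamma'+1$ and any $L>\gamma/2$. The same construction therefore proves necessity in part 3.

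**Step-III: a homogeneous field.** Fix $\kappa\in(0,1)$ with $2\kappa^2L>\gamma$, and identify $\mathbb R^2$ with $\mathbb C$. We construct a $1$-Lipschitz field $H(x)=x\,\eta(\alpha)$, with $\eta$ smooth, such that for some small $\Delta>0$:

- $\operatorname{Re}\eta>0$ on $[-\frac\pi8,\frac\pi2-\Delta]$, and $\operatorname{Re}\eta<0$ on $[\frac\pi2+\Delta,\frac{13\pi}8]$;
- $\operatorname{Im}\eta>0$ on $[-\frac{3\pi}8,-\frac\pi8]$ and on $[\frac\pi2-\Delta,\frac\pi2+\Delta]$;
- $\operatorname{Im}\eta(\frac{5\pi}4)=0$, and $\eta(\alpha)=\kappa e^{-2\mathrm i\alpha}$ on $[-\frac\pi8,0]$.

Fix a smooth real function $\vartheta$ supported in $(\frac\pi4,\frac{3\pi}4)$ with $\vartheta(\frac\pi2)=1$. For small $\varepsilon>0$, let
$$H_0(x)=\Big(|x_1|,\ -\min\{x_2,\ \varepsilon(x_1-x_2)_+\}\Big)+\varepsilon\vartheta(\alpha)\,\mathrm ix.$$
The first term is continuous and piecewise linear. Each of its Jacobians is within $\sqrt2\,\varepsilon$ of a diagonal matrix of norm $1$. Hence $H_0$ is $(1+C\varepsilon)$-Lipschitz. The function $\eta_0=H_0(x)/x$ satisfies
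$$\eta_0=e^{-2\mathrm i\alpha}\ \text{ on }\big[-\tfrac\pi2,\arctan\tfrac{\varepsilon}{1+\varepsilon}\big],\qquad \operatorname{Re}\eta_0\ge\tfrac12-\varepsilon\ \text{ on }\big[0,\tfrac\pi4\big],$$
$$\eta_0=|\cos\alpha|e^{-\mathrm i\alpha}+\mathrm i\varepsilon\vartheta\ \text{ on }\big[\tfrac\pi4,\pi\big],\qquad\eta_0=-1\ \text{ on }\big[\pi,\tfrac{3\pi}2\big].$$
So the required strict inequalities hold for $\eta_0$ when $\Delta$ is small.

Convolve $\eta_0$ with an even smooth probability density of small support. This averages the rotated fields $e^{\mathrm is}H_0(e^{-\mathrm is}x)$, so the Lipschitz constant does not increase. The strict inequalities and the value at $\frac{5\pi}4$ persist. On $[-\frac\pi8,0]$ the result is $\kappa'e^{-2\mathrm i\alpha}$, with $\kappa'$ real and as close to $1$ as we wish. Multiply by $\kappa/\kappa'$. If $\varepsilon$ and the support are small enough, the resulting field $H$ is $1$-Lipschitz.

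Choose the angular coordinate so that
$$\alpha=-\tfrac{3\pi}8,\ -\tfrac\pi8,\ 0,\ \tfrac\pi2-\Delta,\ \tfrac\pi2+\Delta,\ \tfrac{5\pi}4$$
correspond to $\theta=-2,-1,0,1,2,\pi$, with $\theta=8\alpha/\pi$ on $[-\frac\pi8,0]$. The components $(P_H,G_H)$ of $H$ satisfy (A.5) for some $Z\ge1$. Moreover $G_H(\pi)=G_H(0)=0$, $P_H(0)=\kappa$, and
$$G_H/P_H=-\tfrac8\pi\tan2\alpha\ge-2\theta\qquad(-1\le\theta\le0). \tag{B.3}$$

**Step-IV: an escaping solution.** Fix a small $v_0\in(0,\min\{1,\kappa L\})$; the required smallness is stated at the end and depends only on $L$ and the fixed functions. For $r\le1$, set $q=0$ and
$$(P,G)=v_0\big[\zeta(r)\,(c,\ \psi+\chi\beta)+(1-\zeta(r))\,(-1,0)\big].$$
Here $\zeta$ and $\beta$ are smooth with values in $[0,1]$. We take $\zeta=0$ for $r\le-1$ and $\zeta=1$ for $r\ge0$, and $\beta=1$ for $r\le0$ and $\beta=0$ for $\frac12\le r\le1$. Then $F(x)=-v_0x$ near the origin. There is no other zero with $r\le0$, because $P=0$ forces $\zeta>0$ and $|\theta|<2$, and then $G\ge v_0\zeta>0$.

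Beyond $r=1$ we alternate *funnels* and gates. A funnel is an $r$-interval on which $q=0$ and
$$(P,G)=v(r)\big[(1-\mu(r))\,(c,\psi)+\mu(r)\,(P_H,G_H)\big].$$
As $r$ increases, it passes through four stages:

1. with $v=v_0$, the weight $\mu$ rises from $0$ to $1$ over a unit interval;
2. with $\mu=1$, the speed $v$ rises to $\kappa L$, subject to $|v'|\le(1-\kappa)L$;
3. both stay constant over an interval of length $\ell$;
4. the two transitions are undone in reverse order.

The transitions are smooth, constant near their endpoints, and the same in all funnels. Only $\ell$ varies.

Throughout a funnel, $\theta=0$ is invariant and $G\ge0$ for $\theta\in[-1,0]$. By (B.3), an orbit that crosses it within the channel leaves with $\theta\ge-e^{-2\ell}$. The crossing time along $\theta=0$ is $T_*+\ell/(\kappa^2L)$, with $T_*$ independent of $\ell$.

Follow the solution of (A.7) that starts at $(r,\theta)=(1,0)$ at time $0$. Suppose that it reaches the start of a new funnel with $\theta=0$ at time $S$. Choose a large $n$ from $(*)$ and put
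$$\ell=\kappa^2L\,(n-S-T_*),\qquad b=-\frac1{8m}\int_0^1a_k(n+s)w_n(s)\,ds\in\Big[\frac{e^{-\gamma n}}{8m},\frac18\Big].$$
Since $2\kappa^2L>\gamma$, we may take $n$ so large that $e^{-2\ell}\le b/2$. The solution leaves the funnel at time $n$, at some level $\bar r$.

Starting at $\bar r$, place a gate of width $b$ with $v=v_0$. On $J_1$, set
$$\beta(r)=b\,\varpi(r-\bar r),\qquad q(r)=\frac1{8m}\,w_n\Big(\frac{r-\bar r}{v_0}\Big).$$
Let $J_2$ have length $\log(1/b)\ge1$, and set $p(r)=\varpi\big((r-\bar r-1)/\log(1/b)\big)$ there. By Lemma A.5, the funnel and the gate together form a barrier. The chosen solution has $\theta_0=0$, $\int|a_kq|\,dt\le\frac18$ and $D=-b$, so it leaves the gate with $\theta=0$. We can therefore repeat the construction indefinitely, and this solution is unbounded.

The resulting system is smooth. Its nominal field satisfies (A.5) for $r\ge0$, vanishes only at the origin, and has the invariant ray $\theta=\pi$. Lemma A.4 gives global asymptotic stability.

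It remains to check the Lipschitz bounds. Where $\mu=1$, we have $F=v(r)H$, so $|DF|\le v+|v'|\le L$. Everywhere else, $(P,G)/v_0$ has a $C^1$ bound independent of $v_0$, $\ell$ and $b$. By (A.4), $|DF|\le Cv_0$ there, and we fix $v_0$ at the outset so that $Cv_0\le L$. Finally, $|q|\le1$ and $|q'|\le1/v_0$, so $h_k$ and $f$ are globally Lipschitz by (A.4). The system belongs to $\mathcal G_L$. ∎

### B.4. Proof of Corollary 2.8

The maximum defining $\delta_{k,n}$ is attained at the end of a slot. Hoeffding's inequality and a union bound give
$$\mathbb P(\delta_n\ge\varepsilon)\le2m\nu_n\exp(-2\varepsilon^2\nu_n/m^2).$$
If $\nu_n/\log n\to\infty$, this is summable for every $\varepsilon>0$. By the Borel–Cantelli lemma, $\delta_n\to0$ almost surely, and (S-iii) follows.

Otherwise, monotonicity gives $A\ge1$ and arbitrarily large integers $T$ with $\nu_n\le A\log T$ for all $n\le T$. Put $\varepsilon=1/(4A\log m)$ and fix $N$. For $n\ge N$, let $\mathcal E_n$ be the event that $\sigma=1$ on $[n-i,\,n-i+\varepsilon/i^2)$ for all $i=1,\dots,N$.

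For $n\le T$, this event prescribes at most $2\varepsilon A\log T+N$ slots. Its probability is thus at least $m^{-N}T^{-1/2}$. The events with $n=N,2N,\dots,\lfloor T/N\rfloor N$ are independent, so the probability that none occurs tends to zero as $T\to\infty$.

Almost surely, then, for every $N$ the corresponding event occurs at some $n_N\ge N$. A diagonal subsequence of $(n_N)$ defines a history with $\omega_i\ge\varepsilon/i^2$ for all $i$. Hence (S-ii) fails, and Theorem 2.3 applies. ∎
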